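# Fine-Grained Complexity of Candidate Control in Participatory Budgeting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Faliszewski et al. assess a losing project by asking whether it would be funded after deleting $r$ of the $m$ projects. We study the best exponent of $m$ for such control problems when $r\ge2$ is fixed, allowing any polynomial dependence on the number of voters and the bit length of the budget. For GreedyAV, the exponent equals that of satisfiability for circuits with table gates, and control is W[P]-complete in $r$. For GreedyCost, if the distinguished project has a supporter, constructive control has the exponent of $r$-SUM, which is at most $\lceil r/2\rceil$, and destructive control is polynomial even for unbounded $r$. For Equal-Shares and Phragmén, we prove upper bounds of $r+1$ and $r+2$, and give unit-cost reductions from $(r+1)$- and $(r+2)$-Orthogonal Vectors. Under the $k$-Orthogonal Vectors hypothesis, the exponents for GreedyAV, Equal-Shares, and Phragmén are therefore exactly $r$, $r+1$, and $r+2$. The same classification holds for adding projects.

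## 1 Introduction

In participatory budgeting, residents vote on proposed projects, and a rule selects a set that fits the budget. The outcome does not tell the author of a rejected proposal how close it came to winning. Boehmer et al. [3] introduced performance measures for this purpose. Faliszewski et al. [5] added measures based on candidate control, such as the number of other projects that must be deleted for a given project to win.

**Candidate Control.** Faliszewski et al. prove that control is NP-complete under GreedyAV and GreedyCost with binary costs, but polynomial with unary costs. Under Phragmén and Equal-Shares, they prove NP-completeness already for unit costs. For the greedy rules, Schierreich and Sornat [12] show W[1]-hardness in the number $r$ of deletions and rule out $m^{1-\varepsilon}$-approximation unless P = NP. These classifications distinguish neither the two greedy rules nor the constructive and destructive goals.

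**The Cost of Enumeration.** The experiments in [5] rerun each rule for every set of at most three deleted projects, which took 38,000 core-hours for Phragmén. The authors take their hardness results as evidence that nothing much faster exists. However, NP-hardness says nothing about a fixed $r$, and W[1]-hardness does not distinguish time $m^{r/2}$ from $m^{r+2}$. We ask for the correct exponent.

Several hypotheses traditionally used for such questions have recently fallen. These include the 3SUM hypothesis [1], the $k$-SUM hypothesis for odd $k$ [4], and, as reported in [14], the (Strong) Exponential Time Hypothesis. We therefore state our theorems as unconditional relations between exponents. Hypotheses are used only to turn these relations into numbers.

**Contributions.** Table 1 summarizes our results. For the greedy rules we prove equivalences. A polynomial improvement over $m^r$ for GreedyAV would speed up every search for $r$ items that pass an efficient test, including satisfiability of unrestricted circuits. GreedyCost admits such an improvement as soon as one voter approves the distinguished project, and its destructive variant then lies in P. For the proportional rules we prove reductions in one direction only. They match our upper bounds under the $k$-Orthogonal Vectors ($k$-OV) hypothesis.

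| Rule | Goal | Exponent, unconditionally | Under $k$-OV | Thm. |
|---|---|---|---|---|
| GreedyCost† | destructive | $1$ | | 3 |
| GreedyCost† | constructive | $\mathrm{sum}_r\le\lceil r/2\rceil$ | | 4 |
| GreedyAV | both | $\mathrm{sat}_r\le r$ | $r$ | 1 |
| Equal-Shares | both | in $[\mathrm{cov}_r,\ r+1]$ | $r+1$ | 6 |
| Phragmén | both | in $[\mathrm{cov}_{r+1},\ r+2]$ | $r+2$ | 5 |

*Table 1. The exponent of $m$ for $r\ge2$ deletions or additions. The symbols are defined in Section 2. Rows marked † assume that the distinguished project has a supporter.*

Our GreedyAV reduction builds on Karloff and Ruzzo [10], who evaluate circuits by greedy subtraction to prove that superincreasing knapsack is P-complete. Fitzsimmons, Hassan, and Hemaspaandra [6] prove that the multiwinner versions of Phragmén and Equal-Shares are P-hard, using electorates that grow with the simulated computation. Our bounds need electorates far smaller than the number of projects. In particular, we make Phragmén run a machine for arbitrarily many steps on the same voters.

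## 2 Preliminaries

We use the model of [5]. An instance has $m$ projects with positive integer costs, $n$ voters with approval ballots, and a budget $B$ of $L$ bits. Projects costing more than $B$ are discarded. The *score* of a project is its number of supporters. Ties are resolved by an order given in the input.

- **GreedyAV** scans the projects by non-increasing score and funds each one that fits the remaining budget.
- **GreedyCost** does the same by non-increasing ratio of score to cost.
- **Phragmén** lets all voters earn money at unit speed. When the supporters of a project together hold its cost, it is funded and their balances are reset to zero, which ends a round. Projects that no longer fit the budget are removed.
- **Equal-Shares** starts each voter $v$ with balance $b_v=B/n$. A project of cost $c$ is *affordable* if its supporters hold at least $c$. Its *value* is then the least $q$ with $\sum_v\min(b_v,qc)=c$, summing over its supporters. The rule repeatedly funds an affordable project of least value and charges each supporter $\min(b_v,qc)$.

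**Control Problems.** In $f$-CCDC, a distinguished project $p$ loses under rule $f$, and we ask whether deleting at most $r$ other projects makes it win. In $f$-DCDC, $p$ wins and should be made to lose. In $f$-CCAC and $f$-DCAC, we instead add at most $r$ projects from a given set of *spoilers*, which count towards $m$.

Unless stated otherwise, $r\ge2$ is constant. The *exponent* of a control problem is the infimum of all $\gamma\ge1$ such that a bounded-error randomized RAM algorithm solves it in time $m^\gamma\operatorname{poly}(n,L)$. The polynomial may depend on $r$ and $\gamma$. Factors polylogarithmic in $m$ do not affect the exponent.

**Computational Problems.** Let $N=2^\ell$ with $\ell\ge2$.

**Definition 1.** In *$k$-SUM*, we get $k$ lists of $N$ integers of $s$ bits and seek one from each list so that they sum to zero. In *$k$-OV*, the lists contain vectors from $\{0,1\}^s$, and we seek one from each list so that their coordinatewise product is zero.

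**Definition 2.** A *table circuit* is a Boolean circuit whose gates have fan-in at most $\ell$ and are given by truth tables. Its size $s$ counts nodes and wires. In *$k$-Table-SAT*, we ask whether a table circuit with $k\ell$ inputs is satisfiable. In *$k$-Table-Cover*, the circuit $C$ has $k\ell$ inputs and $d$ outputs, read as a subset of $[d]$. We also get a family $\mathcal F$ of at most $N$ subsets of $[d]$, and ask whether $T\subseteq C(x)$ for some input $x$ and some $T\in\mathcal F$.

We write $\mathrm{sum}_k$, $\mathrm{ov}_k$, $\mathrm{sat}_k$, and $\mathrm{cov}_k$ for the exponents of these problems, defined through running times $N^\gamma\operatorname{poly}(s)$. Meeting in the middle gives $\mathrm{sum}_k\le\lceil k/2\rceil$. The *$k$-OV hypothesis* states that $\mathrm{ov}_k=k$ for all $k\ge2$ (see [13]).

**Observation 1.** *We have $\mathrm{ov}_k\le\mathrm{sat}_k\le k$ and $\mathrm{cov}_k\ge\max(\mathrm{sat}_k,\mathrm{ov}_{k+1})$. If $\mathrm{sat}_k<k$ for some $k$, then for some $\varepsilon>0$, satisfiability of ordinary circuits with $\nu$ inputs and size $s$ can be decided in time $2^{(1-\varepsilon)\nu}\operatorname{poly}(s)$.*

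*Proof.* Exhaustive search gives $\mathrm{sat}_k\le k$. Given $k$ indices, table gates can fetch the indexed vectors from $k$ lists and compute the set of coordinates in which their product is zero. Testing whether this set is full solves $k$-OV. Letting $\mathcal F$ consist of the supports of the vectors in one more list solves $(k+1)$-OV. Table-SAT is the case $d=1$, $\mathcal F=\{\{1\}\}$. Finally, an ordinary circuit, padded to $k\lceil\nu/k\rceil$ inputs, is a table circuit. ∎

## 3 Deleting Projects

A small example shows why the two greedy rules differ.

**Example 1.** Scan projects of costs $2^k,\dots,4,2$, followed by $p$ of cost $1$. For budgets below $2^{k+1}$, project $p$ wins exactly when the budget is odd, so its fate changes exponentially often. GreedyAV produces this order with $k+1$ voters and no ties. If $p$ has a supporter, GreedyCost needs at least $2^k$ voters to produce it.

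### 3.1 GreedyAV and GreedyCost

Deletions do not change the relative order of the other projects, and projects scanned after $p$ are irrelevant. We number those before $p$ by $1,\dots,M$ and call their costs $c_1,\dots,c_M$. For a list $I$ of projects, $G_I(\beta)$ is the money left after scanning $I$ with budget $\beta$.

The idea of our first reduction is that the money saved by deletions spells out an input to a circuit, and the rest of the scan evaluates this circuit.

**Theorem 1.** *GreedyAV-CCDC and GreedyAV-DCDC have exponent exactly $\mathrm{sat}_r$. The lower bound holds with one voter who approves all projects.*

*Proof.* We first build the evaluator.

**Claim 1.** *Let $C$ be a table circuit of size $s$ with $\lambda$ inputs and one output. In time $N\operatorname{poly}(s,\ell)$, we can compute a list $I$ of $O(Ns)$ costs and numbers $B_0,w_0$, all of $O(s\ell)$ bits, such that*
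$$G_I(B_0+w_0y)=C(y)\qquad\text{for all }0\le y<2^\lambda .$$
*This remains true if each entry of $I$ is replaced by any positive number of consecutive copies.*

*Proof.* Let $y_0,\dots,y_{\lambda-1}$ be the bits of $y$. Let $g_1,\dots,g_t$ be the gates in topological order, with $g_t$ the output. Put $w_j=(4N)^{t+1-j}$ and $B_0=w_1+\dots+w_t$.

The wire entering port $h\in\{0,\dots,\ell-1\}$ of $g_j$ has weight $2^hw_j$. An extra wire of weight $1$ leaves $g_t$. Let $\operatorname{out}(u)$ be the total weight of the wires leaving node $u$. The list consists of:

1. the cost $2^iw_0-\operatorname{out}(y_i)$, for $i=\lambda-1,\dots,0$;
2. the cost $(a+1)w_j-g_j(a)\operatorname{out}(g_j)$, for $j=1,\dots,t$ and all rows $a$ of the table of $g_j$, read as integers and taken in decreasing order.

Put $R_j=1+N\sum_{i>j}w_i$, so that $R_j\le w_j/3$. This number bounds $\sum_{i>j}w_i$ plus the weight of all wires that do not enter $g_1,\dots,g_j$. In particular, all costs are positive.

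We show that whenever the projects of a node have been scanned, the budget is the sum of three terms: $w_0$ times the unread part of $y$, the $w_j$ of the unprocessed gates, and the weights of the true wires that leave a processed node and do not enter one.

Before input $y_i$, the budget is $w_0(y\bmod 2^{i+1})+\rho$, where $\rho\ge0$ and $\rho+\operatorname{out}(y_i)\le R_0$. Hence the project of $y_i$ fits exactly when $y_i=1$. Funding it clears this bit and adds $\operatorname{out}(y_i)$. At most $(2^i-1)w_0+R_0<2^iw_0-R_0$ then remains, so no copy fits.

Before gate $g_j$, the budget is $(a+1)w_j+\rho$, where $a$ is the actual input of $g_j$, $\rho\ge0$, and $\rho+\operatorname{out}(g_j)\le R_j$. Larger rows cost at least $(a+2)w_j-\operatorname{out}(g_j)$ and are skipped. Row $a$ is funded and leaves $\rho+g_j(a)\operatorname{out}(g_j)\le R_j$. Every project of this gate costs at least $w_j-R_j>R_j$, so no other one fits.

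At the end, only the extra wire can contribute, and the budget equals $C(y)$. ◀

Now let $C$ be an instance of $r$-Table-SAT. For $i\in[r]$ and $0\le\alpha<N$, create a *choice-project* with label $\alpha N^{i-1}+N^r$. Let $Y$ be the sum of all labels. Let $C'$ accept a number $y\le Y$ exactly when $y\neq0$ and $C(y\bmod N^r)=1$, and apply Claim 1 to $C'$.

Each choice-project costs $w_0$ times its label, and $B=B_0+w_0Y$. The tie-breaking order lists the choice-projects, then $I$ with $r+1$ copies of each entry, and finally $p$, which costs $1$.

After at most $r$ deletions, a copy of each entry survives. All remaining choice-projects are funded and leave $B_0+w_0y$, where $y$ is the sum of the deleted labels. Thus $p$ wins exactly when $C'(y)=1$. Every input of $C$ arises by deleting one choice-project for each $i$, so control succeeds exactly when $C$ is satisfiable. For the destructive goal, we negate $C'$. Since $m=N\operatorname{poly}(s)$ and $L=\operatorname{poly}(s)$, the exponent is at least $\mathrm{sat}_r$.

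For the converse, we use a folklore way of skipping through a greedy scan.

**Claim 2.** *In time $m\operatorname{poly}(L,\log m)$, we can build $\operatorname{poly}(L,\log m)$ arrays of length at most $m$ that allow us to compute $G_{(i,j]}(\beta)$ in $\operatorname{poly}(L,\log m)$ steps, for any $0\le i\le j\le M$ and $\beta\le B$.*

*Proof.* For each $h<L$, call a project *light* if it costs less than $2^h$, and *heavy* otherwise. Let $S_h[t]$ be the cost of the light projects among $1,\dots,t$. Suppose that the budget after position $i$ is $\beta\in[2^h,2^{h+1})$. The scan funds exactly the light projects until the first $t>i$ such that either

- $\beta+S_h[i]-S_h[t]<2^h$, or
- $t$ is heavy and $S_h[t-1]+c_t\le\beta+S_h[i]$.

We find $t$ by binary search, storing the minima of $S_h[t-1]+c_t$ over heavy $t$ in all ranges whose length is a power of two. If there is no such $t\le j$, the answer is $\beta+S_h[i]-S_h[j]$. Otherwise $t$ is funded, the budget falls below $2^h$, and we repeat. There are at most $L$ repetitions. ◀

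A deletion set can now be tested with $r+1$ such queries. Unroll this test into a circuit that takes $r$ indices of $\ell=\lceil\log_2 m\rceil$ bits and ignores invalid or repeated ones. Each bit read from an array becomes a table gate. The result is an equivalent $r$-Table-SAT instance with $N\le2m$ and $s=\operatorname{poly}(L,\log m)$. ∎

The same evaluator settles the parameterized complexity, which [12] places between W[1]-hardness and membership in XP.

**Theorem 2.** *Parameterized by $r$, GreedyAV-CCDC and GreedyAV-DCDC are W[P]-complete, even with one voter who approves all projects. For each $\varepsilon\in(0,1)$, it is W[P]-hard to distinguish instances in which $r$ deletions suffice from no-instances in which every successful set has size at least $m^{1-\varepsilon}$.*

*Proof.* We use two standard facts [7]. Problems solvable in polynomial time with $O(r\log m)$ nondeterministic bits are in W[P], which gives membership. Deciding whether a circuit accepts an input with exactly $r$ ones is W[P]-complete.

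Given such a circuit, use the reduction above with $\ell=2$ and one choice-project of label $2^i$ for each input $i$. Let $C'$ run the circuit and check that exactly $r$ bits are set. Suppose that the instance has $m_0$ projects before copying, and take $K=m_0^{\lceil1/\varepsilon\rceil}$ copies of each entry. A set of fewer than $K$ deletions succeeds exactly when its choice-projects encode an accepted input with $r$ ones. Moreover, $m\le K^{1+\varepsilon}$, so $K\ge m^{1-\varepsilon}$. ∎

We turn to GreedyCost. Assume that $p$ has a supporter, and write $c$ for its cost. Every earlier project has a score-to-cost ratio of at least $1/c$, so $c_t\le nc$. Put $b_t=\max(0,B-c_1-\dots-c_t)$ and
$$J_{t,k}=\{\beta\in\{0,\dots,B\}:|\beta-b_t|\le(k+1)nc\}.$$

**Observation 2.**

(a) *For every list $I$, we have $G_I(\beta+1)\in\{G_I(\beta)+1,\,0\}$.*

(b) *If the budget before project $t$ lies in $J_{t-1,k}$, then the budget after it lies in $J_{t,k}$ when $t$ is kept, and in $J_{t,k+1}$ when $t$ is deleted.*

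*Proof.* (a) The scans from $\beta$ and $\beta+1$ agree unless the larger remaining budget exactly equals the current cost. In that case it drops to zero.

(b) If $t$ is funded, both $\beta$ and $b_{t-1}$ undergo the 1-Lipschitz map $x\mapsto\max(0,x-c_t)$. If $t$ is skipped, then $\beta<nc$ and $b_t\le b_{t-1}$. If $t$ is deleted, $\beta$ is unchanged and $|b_t-b_{t-1}|\le nc$. ∎

By (a), the budgets split into maximal intervals on which $G_I(\beta)=\beta-a$, where $a$ is the left end of the interval. We call them the *teeth* of $I$. Intervals of winning budgets can be very short, but every losing budget lies in a losing interval of length $c$. This asymmetry separates the two goals.

**Theorem 3.** *If $p$ has a supporter, GreedyCost-DCDC is solvable in polynomial time, even with binary costs and with $r$ in the input. After sorting the projects, $O(mnr^2)$ arithmetic operations suffice.*

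*Proof.* Let $X_{t,k}$ be the set of budgets in $J_{t,k}$ from which $p$ can be made to lose by at most $r-k$ deletions among $t+1,\dots,M$. Put $X_{t,r+1}=\emptyset$. Then $X_{M,k}=J_{M,k}\cap[0,c)$ for $k\le r$, and Observation 2(b) gives
$$X_{t-1,k}=J_{t-1,k}\cap\Big(X_{t,k+1}\cup\big(X_{t,k}\cap[0,c_t)\big)\cup\big(X_{t,k}+c_t\big)\Big).$$
The three terms correspond to deleting, skipping, and funding $t$. We accept if $B\in X_{0,0}$.

By Observation 2(a), for any list $I$, the set $\{\beta:G_I(\beta)<c\}$ is the union of the intervals $[a,a+c)$ over all $a$ with $G_I(a)=0$. Taking the union over deletion sets, $X_{t,k}$ is the intersection of $J_{t,k}$ with a union of intervals of length $c$. It therefore consists of $O(rn)$ maximal intervals. We store these as a sorted list and evaluate each of the $O(mr)$ recurrences by merging. ∎

**Theorem 4.** *Restricted to instances in which $p$ has a supporter, GreedyCost-CCDC has exponent exactly $\mathrm{sum}_r$. The lower bound holds with three voters.*

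*Proof.* The lower bound adapts the guard construction of [5]. Shift an $r$-SUM instance so that its entries lie in $[0,U]$ and its target is $T\in[0,rU]$. Put $H=rU+1$. Entry $a$ of list $i$ becomes a project of cost $a+H(r+1)^{i-1}$. Let $T'=T+H\sum_{i\in[r]}(r+1)^{i-1}$. Each entry-project costs at most $T'$. A set of at most $r$ of them costs exactly $T'$ if and only if it solves the $r$-SUM instance.

Let $p$ cost $c=rT'$, and add $r+1$ guards of cost $c+1$. Give the entry-projects score $3$, the guards score $2$, and $p$ score $1$. They are then scanned in this order. The budget is $c-T'$ plus the cost of all entry-projects.

If the deleted entry-projects cost $x$, the scan reaches the guards with $\beta=c-T'+x\le2c$. If $\beta>c$, a surviving guard is funded and less than $c$ remains. Hence $p$ wins exactly when $\beta=c$, that is, when $x=T'$.

For the upper bound, we cut the scan into blocks with one deletion each. For $t\in[M]$, with $h$ ranging over $0,\dots,\lceil\log_2M\rceil$, define
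$$\operatorname{Left}(t)=\{2^h\lfloor(t-1)/2^h\rfloor\}_h,\qquad \operatorname{Right}(t)=\{\min(M,2^h\lceil t/2^h\rceil)\}_h .$$
These sets contain $0$ and $M$, respectively. For $t<t'$, the element of $[t,t')$ divisible by the highest power of two is the only multiple of that power in the interval. It therefore lies in $\operatorname{Right}(t)\cap\operatorname{Left}(t')$.

A *move* is a tuple $(z,t,z',a,a')$ with $z\in\operatorname{Left}(t)$ and $z'\in\operatorname{Right}(t)$. Here $[a,a']$ is a tooth of $I=(z,z']\setminus\{t\}$, truncated at $B$, that contains $c\lfloor\beta/c\rfloor$ for some $\beta\in J_{z,r}$. There are $O(mn\log^2m)$ moves. We find each tooth by Claim 2 and binary search, since $\beta-G_I(\beta)$ is non-decreasing.

We claim that control succeeds exactly when, for some $k\in[r]$, there are $k$ moves with $z_1=0$, $z'_i=z_{i+1}$ for $i<k$, $z'_k=M$, and
$$a_i\le B-\sum_{j<i}a_j\le a'_i\quad(i\in[k]),\qquad B-\sum_{j\le k}a_j\ge c .$$
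Given such moves, delete $t_1,\dots,t_k$. By induction, block $i$ spends exactly $a_i$, so $p$ wins. Conversely, separate consecutive deletions of a solution by points of $\operatorname{Right}(t_i)\cap\operatorname{Left}(t_{i+1})$. Block $i$ starts with some $\beta\in J_{z_i,r}$ and ends with at least $c$. Its tooth thus contains $[\beta-c,\beta]$, and so defines a move.

Each condition is an equation or an inequality of the form $\sum_iu_i\ge0$, where the integer $u_i$ depends only on move $i$. We remove the inequalities by a standard scaling argument (compare [11]). Put $\sigma_h=\sum_i\lfloor u_i/2^h\rfloor$, so that $2\sigma_{h+1}\le\sigma_h\le2\sigma_{h+1}+k$. If some $\sigma_h$ lies in $[0,k]$, then $\sigma_0\ge0$. Conversely, if $\sigma_0\ge0$, the least $h$ with $\sigma_h\le k$ is $O(L)$ and satisfies $\sigma_h\ge0$.

For each inequality, we try all choices of $h$ and of $\sigma_h\in[0,k]$. This leaves $L^{O(r)}$ systems of equations. Writing the equations of a system in separate digit blocks gives a $k$-SUM instance, which we pad with zero lists to an $r$-SUM instance. ∎

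**Remark 1.** The assumption on $p$ cannot simply be dropped. If all scores are zero, GreedyCost follows the tie-breaking order and inherits the hardness of Theorems 1 and 2. The destructive reductions presented in [5, 12] use a project $p$ that nobody approves, so they are consistent with Theorem 3.

### 3.2 Phragmén

Enumeration for Phragmén has three nested loops: over deletion sets, over rounds, and over the projects competing in a round. Our reduction uses all three. Since $\mathrm{cov}_{r+1}\ge\mathrm{sat}_{r+1}$, it shows in particular that $r$ deletions under Phragmén are at least as hard as $r+1$ deletions under GreedyAV.

**Theorem 5.** *The exponents of Phragmén-CCDC and Phragmén-DCDC lie between $\mathrm{cov}_{r+1}$ and $r+2$. The lower bound holds for unit costs.*

*Proof.* For the lower bound, we first force the rule to follow a cyclic program.

**Claim 3.** *Consider unit-cost projects divided into classes $1,\dots,S$, and $n_0$ signal voters. Suppose that each signal voter approves all projects of some class, and possibly other projects. We can add $\operatorname{poly}(S,n_0)$ voters so that, while budget remains and no class is empty, round $t$ funds a project of class $i\equiv t\pmod S$. Among the projects of this class whose signal supporters hold the most money, it funds the first in the tie-breaking order.*

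*Proof.* Put $W=2S^2(n_0+1)+1$. For each class $i$, add a *clock group* of $W_i=W+(S-i)(n_0+1)$ voters who approve exactly that class. Let $n'$ be the number of signal and clock voters. Add $K=2Sn'$ further voters who approve everything. These are reset in every round, so a round lasts at most $1/K$.

Suppose that the rounds before $t$ followed the cyclic order, and consider the moment when round $t$ ends, before any reset. Every signal or clock voter has been saving for at most $S$ rounds. Together they hold at most $Sn'/K=1/2$. Hence this round, like every earlier one, lasted at least $1/(2K)$.

The voters of group $i$ have been saving the longest. Let $x\le S/K$ be their balance. Apart from the $K$ common supporters, a project of class $i$ has at least $W_ix$ behind it. Consider a project of class $j\ne i$. If group $j$ has never been reset, then $j>i$, and this project has at most $(W_j+n_0)x<W_ix$. Otherwise it has at most
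$$W_j\Big(x-\frac1{2K}\Big)+n_0x\ \le\ W_ix+\frac{S^2(n_0+1)}K-\frac W{2K}\ <\ W_ix .$$
The funded project has total support $1$, and no project has more. It therefore belongs to class $i$, within which only the signal supporters differ. ◀

A *card machine* has a state $y\in\{0,1\}^\sigma$, initially zero, which we also view as a subset of $[\sigma]$. It has an ordered deck of *cards*, each a subset of $[\sigma]$, and a fan-in-two circuit $\Gamma$. In one step, the first card contained in $y$, if any, is *drawn* and leaves the deck. The state then becomes $\Gamma(y,a)$, where the bit $a$ records whether a card was drawn.

**Claim 4.** *For a card machine and a number $Z$, we can construct a unit-cost election with $\operatorname{poly}(|\Gamma|)$ voters whose projects are the cards and $O((Z+r)|\Gamma|)$ others. After any deletion of at most $r$ projects, Phragmén funds exactly the cards that the machine draws from the remaining deck in $Z$ steps.*

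*Proof.* We may assume that each output of $\Gamma$ is a gate. Arrange one step as a sequence of nodes:

1. $\sigma$ identity gates that read the old state and pass it on;
2. a deck node that reads these gates and outputs $a$;
3. the gates of $\Gamma$ in topological order;
4. $\sigma$ identity gates that send the new state to the gates of item 1.

Each wire $e$ has one writer, one reader, and three signal voters $e^0,e^1,e^*$. It *holds* $b$ if $e^b$ and $e^*$ have equal balances and $e^{1-b}$ has less.

Each node gets two consecutive classes. The first contains one *clearing* project, approved by all voters of the node's outgoing wires. The second contains the node's *options*. An option with result $b$ is approved by $e^{1-b}$ for each outgoing wire $e$, and by the following voters of the incoming wires.

- A gate has one option for each assignment $(a_e)$ to its incoming wires. It is approved by the voters $e^{a_e}$, and its result is the value of the gate. Ties are broken lexicographically, with $0$ first.
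- The deck node, with incoming wires $e_1,\dots,e_\sigma$, has the cards as options with result $1$. Card $T$ is approved by $e_h^1$ for $h\in T$ and by $e_h^*$ for $h\notin T$. A default option with result $0$ is approved by all $e_h^*$. Ties follow the deck order, with the default last.

Every project other than a card has $Z+r$ copies, so it is available in each of $Z$ cycles despite the deletions. Apply Claim 3 and set $B=SZ$.

When a node chooses an option, its outgoing wires have just been cleared, so they contribute equally to all options. Afterwards they hold the result, because rounds have positive duration. Their voters are not reset again until the reader acts.

At a gate, the option matching the values on the incoming wires has strictly the most money. The only wires read before being written are the state wires in the first cycle. Their voters have equal balances, so they are read as $0$. At the deck node, no card has more money than the default, and card $T$ ties with it exactly when $T\subseteq y$. Each cycle thus performs one step of the machine. ◀

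Now let $(C,\mathcal F)$ be an instance of $(r+1)$-Table-Cover. We want to store the tables of $C$ on cards, but a frequently used row would run out of copies. We spread the requests by reading low-degree polynomials along random lines, as in [2, 9].

Fix a large constant $k$, put $h=2^{\lceil\ell/k\rceil}$, and choose a prime $q\in(kh,2kh]$. Then $q=O(N^{1/k})$ and $N\le q^k=O(N)$. Embed $\{0,1\}^\ell$ in $\{0,\dots,h-1\}^k\subseteq\mathbb F_q^k$. Extend each gate $g$ to a polynomial $\hat g$ of degree below $h$ in each variable. Interpolating one variable at a time gives all its values in $O(q^{k+1})$ field operations. Its total degree is at most $q-2$, so
$$\hat g(a)=-\sum_{t\in\mathbb F_q\setminus\{0\}}\hat g(a+tv)\qquad\text{for all }a,v\in\mathbb F_q^k. \tag{1}$$
The reduction picks a uniformly random affine map $v\colon\mathbb F_q^k\to\mathbb F_q^k$. Its values are uniform and pairwise independent.

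We give the cards names of a common length. The state has two positions for each bit of a name, one per value, and a card contains the positions spelling its name. By setting these positions, the machine can *ask* for a card with a given name. Another $d$ positions hold a subset of $[d]$. The deck contains:

- a *choice-card* named $(i,\alpha)$ for each $i\in[r]$ and $\alpha\in\{0,1\}^\ell$;
- $11sq^2$ cards named $(g,z,\hat g(z))$ for each gate $g$ and each $z\in\mathbb F_q^k$;
- for each $T\in\mathcal F$, a card named "test" that also contains $T$;
- the card $p$, with a name of its own.

The machine runs the following program and then idles.

1. Set $x_1=\dots=x_r=0$. Ask for each choice-card $(i,\alpha)$, and set $x_i=\alpha$ if it is missing. If none is missing, skip step 2.
2. For each $\alpha\in\{0,1\}^\ell$, evaluate $C(x_1,\dots,x_r,\alpha)$ gate by gate, using (1) with direction $v(\alpha)$. To obtain $\hat g(z)$, ask for $(g,z,b)$ for each $b\in\mathbb F_q$. If no card is drawn, abandon this $\alpha$. If the evaluation finishes, put its output in the $d$ positions and ask for "test".
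3. If a test card has been drawn, ask for $p$.

Every value obtained in step 2 is correct, whichever cards were deleted. Thus $p$ can be funded only if $(C,\mathcal F)$ is a yes-instance.

Conversely, fix a solution $(x_1,\dots,x_r,\alpha^*)$ and delete the cards $(i,x_i)$. The true inputs of the gates do not depend on $v$. Conditioned on $v(\alpha^*)$, iteration $\alpha^*$ needs at most $sq$ fixed pairs $(g,z)$, each at most $q$ times. By pairwise independence, the other iterations request each such pair at most $Nq/q^k\le q$ times in expectation. By Markov's inequality, with probability at least $0.9$ they make at most $10sq^2$ such requests in total. In that event, iteration $\alpha^*$ finishes. A test card is drawn then or has been drawn earlier, and $p$ is funded.

For the destructive goal, we negate the condition in step 3.

The program takes $Z=O(Nsq^2)$ steps. It needs only counters, field arithmetic, the map $v$, and the wiring and node values of $C$, so $|\Gamma|=\operatorname{poly}(s)$. Claim 4 gives $n,L\le\operatorname{poly}(s)$ and $m\le N^{1+2/k}\operatorname{poly}(s)$. An algorithm with exponent $\gamma$ therefore yields $\mathrm{cov}_{r+1}\le\gamma(1+2/k)$ for every $k$. This proves the lower bound.

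For the upper bound, it suffices to run the rule exactly in time $m^2\operatorname{poly}(n,L,\log m)$. This needs care, since balances can have $\Omega(m)$ bits. We use a dimension argument in the spirit of Frank and Tardos [8].

**Claim 5.** *Given $a_1,\dots,a_m\in\mathbb Z^k$ with $\lambda$-bit entries and $w\in\mathbb Z^k$ with $b$-bit entries, we can find all $j$ minimizing $\langle a_j,w\rangle$ in time $(m+b)\operatorname{poly}(k,\lambda,\log(m+b))$.*

*Proof.* By Cramer's rule, if a difference $a_i-a_j$ is a linear combination of independent such differences, then its coefficient vector has $\ell_1$-norm at most $H=k\cdot k!\cdot2^{k(\lambda+1)}$.

Maintain a set $A$ of indices containing all minimizers. Fix $j_0\in A$, and choose a basis $u_1,\dots,u_t$ among the vectors $a_j-a_{j_0}$ with $j\in A$. Compute $\Delta=\max_i|\langle u_i,w\rangle|$ exactly. If the basis is empty or $\Delta=0$, return $A$.

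Otherwise, round each $\langle u_i,w\rangle/\Delta$ to precision $1/(8H^2)$. Using only short numbers, we can now estimate each $\langle a_j-a_{j_0},w\rangle/\Delta$ within $1/(8H)$. Keep the indices whose estimate is within $1/(4H)$ of the smallest. All minimizers survive, and the inner products of any two survivors differ by at most $\Delta/(2H)$.

If the differences of the survivors still spanned all $u_i$, we would get $|\langle u_i,w\rangle|\le\Delta/2$ for all $i$, a contradiction. Hence the dimension drops, and there are at most $k+1$ iterations. ◀

Let $\tau_v\le B$ be the time when voter $v$ was last reset, initially zero. A project of cost $c$ with a nonempty set $V'$ of supporters becomes affordable at time $(c+\sum_{v\in V'}\tau_v)/|V'|$. Multiplied by $n!$, this is a linear form in $(1,\tau_1,\dots,\tau_n)$ with integer coefficients of $\operatorname{poly}(n,L)$ bits.

After $t$ rounds, all $\tau_v$ are multiples of $(n!)^{-t}$, so Claim 5 applies with $b=O(mn\log n+L)$. There are at most $m$ rounds and $O(m^r)$ deletion sets, which gives exponent at most $r+2$. ∎

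### 3.3 Equal-Shares

Balances never grow under Equal-Shares, which saves a factor of $m$ in the upper bound. In the reduction, the deletions leave small surpluses that spell out an input, and the remaining purchases evaluate a circuit once.

**Theorem 6.** *The exponents of Equal-Shares-CCDC and Equal-Shares-DCDC lie between $\mathrm{cov}_r$ and $r+1$. The lower bound holds for unit costs.*

*Proof.* At most $n$ rounds empty a positive balance. In any other round, some $k\le n$ voters pay equal amounts, and the value is $1/k$. Hence the funded projects have at most $2n$ distinct values, and the denominators of all balances divide $(n!)^{n+1}$.

The value of a project never decreases. We can therefore find the least current value $q$, scan the projects once in tie-breaking order, and fund each one whose value is $q$ when it is reached. At most $2n$ repetitions simulate the rule, in time $m\operatorname{poly}(n,L)$. Enumeration gives the upper bound.

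For the lower bound, let $(C,\mathcal F)$ be an instance of $r$-Table-Cover. Attach an outgoing wire $e_h$ to each output $h\in[d]$. We create *late* and *early* projects, all of cost one.

The late projects form stages: one for each input, one for each gate in topological order, a test stage, and one each for a guard, $p$, and $p'$. Their *signal voters* are two voters $e^0,e^1$ per wire, a sensor and a spare per input, a spare per output, three links $u_1,u_2,u_3$, and two auditors.

| Late project | Signal supporters |
|---|---|
| input, value $1$ (preferred in ties) | its sensor; $e^0$ for outgoing $e$ |
| input, value $0$ | its spare; $e^1$ for outgoing $e$ |
| gate $g$, row $a$ | $e^{a_e}$ for incoming $e$; $e^{1-g(a)}$ for outgoing $e$ |
| test $T\in\mathcal F$ | $u_1$; $e_h^1$ for $h\in T$; the spare of $h$ for $h\notin T$ |
| guard | $u_1,u_2$ |
| $p$ | $u_2,u_3$; both auditors |
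| $p'$ | $u_3$ |

All projects of stage $j$ have the same number $k_j$ of signal supporters. They are also approved by a *leader* and a *filler* private to this stage. Let $V_0$ be the set of voters introduced so far.

Let $R$ bound the number of stages and all $k_j$, and put $\eta=1/(4R)$. Let $K$ be the least multiple of $4R$ above $\max(4Rr,|V_0|)$, and put $\varepsilon=1/K$, so that $r\varepsilon<\eta$. Each $v\in V_0$ has a *target* $\theta_v$, which is a nonnegative multiple of $\varepsilon$:

- sensors have $\eta-\varepsilon$, auditors have $\eta-r\varepsilon$, and the other signal voters have $\eta$;
- the leader of stage $j$ has $\pi_j=1/2+j\eta$, and its filler has $1/2-(j+k_j)\eta$.

The early projects bring the balances to these targets. For $i\in[r]$ and $\alpha\in\{0,1\}^\ell$, the *choice-project* $(i,\alpha)$ is approved by both auditors and by the sensors of those inputs in block $i$ that $\alpha$ sets to one. We raise its score to $K$ using a common pool of $K$ new voters.

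Put $N'=rN+K$. A voter $v\in V_0$ who approves $n_v$ choice-projects gets $N'-K\theta_v-n_v\ge0$ *padding projects*. These are approved by $v$ and by $K-1$ new voters private to $v$. In total, $n=K(|V_0|+1)=\operatorname{poly}(s)$ and $m=N\operatorname{poly}(s)$. We set $B=N'(|V_0|+1)$, so every voter starts with $N'\varepsilon$.

Delete a set $D$ of at most $r$ projects. No voter approves more than $N'$ early projects, and every late project has fewer than $K$ supporters. Thus all remaining early projects are funded first, at value $\varepsilon$. Each $v\in V_0$ is left with $\theta_v+\delta_v\varepsilon$, where $\delta_v$ counts the deleted early projects that $v$ approves.

The targets of the supporters of $p$ sum to $1-2r\varepsilon$. A deleted choice-project adds $2\varepsilon$ to this sum, and any other deletion adds at most $\varepsilon$. So $p$ can win only if $D$ consists of $r$ choice-projects. Assume that it does, and let $x$ be the input whose ones are the sensors with $\delta_v\ge1$.

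The supporters of a stage-$j$ project, excluding its leader, hold at most $1-\pi_j+(r-1)\varepsilon$ in total and less than $1/2$ each. If the project is affordable, its value therefore lies in $(\pi_{j-1},\pi_j]$, where $\pi_0=1/2$. Consequently, the stages are processed in order. A purchase empties all supporters except possibly the leader, who keeps less than $r\varepsilon$. Hence each stage funds at most one project.

At an input stage, the value-$1$ project is funded if the sensor has $\delta_v\ge1$, and the value-$0$ project is funded otherwise. When a later stage is reached, one of its projects is affordable exactly when none of its signal supporters has been emptied. By induction, once a node with value $b$ on input $x$ has been processed, $e^b$ has money and $e^{1-b}$ has none on each of its outgoing wires.

It follows that a test project is funded exactly when $T\subseteq C(x)$ for some $T\in\mathcal F$. In that case $u_1$ is emptied, the guard loses, and $p$ wins. Otherwise the guard empties $u_2$, and $p$ loses. Every $x$ arises by deleting one choice-project per block, so the constructive reduction is correct.

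For the destructive goal, distinguish $p'$. If $p$ wins, it empties $u_3$, and $p'$ loses. If $p$ is not funded, the supporters of $p'$ keep at least one unit of money for it, and $p'$ wins. ∎

## 4 Adding Projects

The constructions need only local changes to handle additions.

**Theorem 7.** *Theorems 1 and 3–6, and the W[P]-completeness in Theorem 2, hold under the same assumptions with CCAC and DCAC in place of CCDC and DCDC.*

*Proof.* For GreedyAV, make the choice-projects spoilers and keep the budget. Adding labels of sum $y$ leaves $B_0+w_0(Y-y)$, so the evaluated circuit first subtracts its input from $Y$. For the upper bound, apply Claim 2 to the non-spoilers and process the added projects individually.

For GreedyCost, number all projects before $p$, including spoilers, but define $b_t$ using non-spoilers only. An addition changes the budget by at most $nc$, so Observation 2(b) holds with $k$ counting additions. In the recurrence of Theorem 3, drop the deletion term at non-spoilers. At a spoiler, use
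$$X_{t-1,k}=J_{t-1,k}\cap\Big(X_{t,k}\cup\big(X_{t,k+1}\cap[0,c_t)\big)\cup\big(X_{t,k+1}+c_t\big)\Big).$$
In Theorem 4, a block consists of the non-spoilers in $(z,z']$ and the spoiler $t$. For its lower bound, make the entry-projects spoilers and set $B=c+T'$. Additions of total cost $x$ are all funded and leave $c+T'-x\le2c$. Again, $p$ wins exactly when $x=T'$.

For Phragmén, make the choice-cards spoilers and replace "missing" by "present" in the program.

For Equal-Shares, make the choice-projects spoilers and omit $n_v$ from the padding counts. Remove the auditors and give the sensors target $\eta$. A sensor now ends the early phase with $\eta-\delta_v\varepsilon>0$, where $\delta_v$ counts additions. Let the sensor support the value-$0$ project, now preferred in ties, and let the spare support the value-$1$ project. The additions then encode an input as before. We check beforehand, in time $N\operatorname{poly}(s)$, whether the all-zero input is a solution. If it is not, the control goal is not met initially.

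The enumeration algorithms for the proportional rules are unchanged. ∎

Combining our theorems with Observation 1 gives numerical bounds.

**Corollary 1.** *Let $r\ge2$, and consider any of the four control problems.*

(a) *Under the $k$-OV hypothesis, the exponents for GreedyAV, Equal-Shares, and Phragmén are exactly $r$, $r+1$, and $r+2$.*

(b) *If satisfiability of circuits with $\nu$ inputs and size $s$ has no $2^{(1-\varepsilon)\nu}\operatorname{poly}(s)$-time randomized algorithm for any $\varepsilon>0$, then these exponents are exactly $r$, at least $r$, and at least $r+1$, respectively.*

We know of no refutation of either hypothesis.

## 5 Counting Solutions

Faliszewski et al. also measure the probability that $p$ wins after $r$ random deletions. Enumeration, with the evaluation procedures above, computes it exactly with exponent at most $r$ for the greedy rules, $r+1$ for Equal-Shares, and $r+2$ for Phragmén. In our constructive reductions, the solution exhibited for a yes-instance has size exactly $r$. The lower bounds therefore apply to deciding whether this probability is positive, and hence to approximating it within any multiplicative factor.

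## 6 Conclusions

How much can be gained over enumeration depends on the rule. For GreedyAV, lowering the exponent below $r$ is equivalent to beating exhaustive search on table circuits. For Equal-Shares and Phragmén, rerunning the rule for every deletion set attains the optimal exponent under the $k$-OV hypothesis. For GreedyCost with an approved distinguished project, enumeration is not optimal: constructive control is equivalent to $r$-SUM, and destructive control is polynomial.

We have not proved converse reductions for the two proportional rules, and it is open whether their exponents equal $\mathrm{cov}_r$ and $\mathrm{cov}_{r+1}$. Our exponents also ignore polynomial factors in the number of voters. Determining those factors would be the next step towards faster algorithms for real elections.
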